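# Identifiable Causal Forecasting under Persistent Hidden Confounding: A Sharp Smoothness Threshold for Latent ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders in longitudinal data usually persist over time. Wendland, Freitag and Kschischo (2026) derive an adjustment formula for latent ODE models from observability, positivity and temporally independent disturbances. For analytic dynamics, we replace all three conditions by a gap in smoothness between treatment and confounder.

If the latent state has dimension at most $n$ and the dose is continuous but nowhere of class $C^\alpha$, all potential-outcome distributions are identified whenever the confounder is piecewise $C^{2n+\alpha}$. The dynamics and the measurement model are unknown, and treatment may depend on the hidden variables in any way. The exponent is optimal: for a Brownian dose, the threshold is exactly $2n+\frac12$.

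For models in observable normal form, we obtain a second sharp threshold, under which the confounder may also enter the dynamics.

## 1 Introduction

Choosing a treatment requires a forecast of what each option would do. In observational data such forecasts are biased when an unrecorded process influences both the treatment and the measurements.

Wendland et al. (2026, Theorem 4.3) study this problem in latent state-space models. Their formula assumes an observable state, positivity, and disturbances that are independent over time. For serially correlated disturbances they give a path-space front-door expression. They note that it requires a mediator positivity condition which may fail for deterministic dynamics, and they name persistent confounding as a task for future work. A further obstacle is that an unknown persistent term in the measurements prevents reconstruction of the state.

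We take another route. Suppose that $\dot Z=-\kappa Z+\beta A$ and $Y=Z+U$, with a Brownian dose $A$ and a smooth hidden process $U$. The quadratic covariation of $\dot Y$ with $A$ reveals $\beta$. That of $\frac{d}{ds}(\dot Y-\beta A)$ with $A$ reveals $\kappa\beta$. Neither calculation involves the dependence between $A$ and $U$.

An unknown nonlinear system has infinitely many coefficients, so one might expect such an argument to need infinitely many derivatives of $U$. We show that a finite number suffices, and we determine that number.

**Contributions.** (i) We identify unit-level counterfactual responses and dynamic treatment effects under persistent hidden confounding, without observability or positivity (Theorem 4.4). (ii) In observable normal form, and under a rank condition, we allow the confounder to act on the latent dynamics, which the front-door criterion excludes (Theorem 4.6). (iii) We prove that both smoothness thresholds are exact, and that analyticity cannot be weakened to infinite differentiability (Theorem 5.1).

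## 2 Problem statement

Let $\mathcal A$ be $\mathbb R^{d_a}$ or a finite subset of it. A *treatment path* is a bounded measurable map $a:[0,T]\to\mathcal A$. The *record* $O$ of a unit consists of its treatment path $A$ and its observations $Y_s\in\mathbb R^{d_y}$ for $s\in\mathcal T$. Here $\mathcal T$ is a fixed countable dense subset of $[0,T)$ containing $0$. Sparse observations are treated in Section 4.3.

The history at time $t$ is $H_t=(A_{[0,t)},(Y_s)_{s\le t})$. Let $A\oplus_t a$ be the path that follows $A$ before $t$ and $a$ from $t$ on. For $t<\tau$, the *conditional potential-outcome distribution* (CPOD) is the law of $Y_\tau(A\oplus_t a)$ given $H_t$.

CPODs are *identified* in a class of models if any two members with the same law of $O$ have the same CPODs. No component of the model is assumed known.

## 3 Preliminaries

### 3.1 Nonlinear state-space model with a hidden confounder

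We consider

$$\dot Z_s=f(Z_s,A_s),\qquad Y_s\sim q(\cdot\mid Z_s,U_s),\tag{1}$$

where $Z_s\in\mathbb R^{d_z}$ and $U$ is a hidden càdlàg process of any finite dimension. A *model* consists of $f$, $q$ and a joint law of $(Z_0,U,O)$. Treatment may depend arbitrarily on $Z_0$, on $U$, on past observations and on further hidden variables. We write $Z_s(a)$ for the solution from $Z_0$ under the path $a$.

For non-integer $r$, the symbol $C^r$ denotes the local Hölder class. A function $G(s,x)$ or $G(s,x,b)$ belongs to $\mathcal C^r$ if it and its partial derivatives of all orders in $(x,b)$ are jointly $C^r$.

For a controlled vector field $F(s,x,b)$ put $V_b=\partial_s+F(s,x,b)\cdot\nabla_x$, and define families of Lie brackets by

$$\mathfrak B_1=\{V_b-V_{b'}:b,b'\in\mathcal A\},\qquad \mathfrak B_{j+1}=\mathfrak B_j\cup\{[V_b,W]:b\in\mathcal A,\ W\in\mathfrak B_j\}.$$

No member of $\mathfrak B_j$ has a $\partial_s$ component.

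### 3.2 Potential outcomes and rough treatment paths

Consistency and the absence of interference are assumed throughout. An intervention from time $t$ replaces the treatment mechanism. It preserves the joint law of $(Z_0,U,H_t)$, the dynamics and the observation mechanism. The following property of the observed treatment takes the place of positivity.

**Definition 3.1.** A path $A$ is **$\alpha$-rough** on an open interval $J$ if one of the following holds.

- **(a)** $0<\alpha\le\infty$, and $A$ is scalar, continuous on $J$, and of class $C^\alpha$ on no subinterval of $J$.
- **(b)** $0<\alpha<1$, $A$ is continuous on $J$, and for a dense set of $s\in J$,
$$\limsup_{\delta\downarrow0}\frac{|v\cdot(A_{s+\delta}-A_s)|}{\delta^\alpha+|A_{s+\delta}-A_s|^2}=\infty\qquad\text{for all }v\ne0.$$
- **(c)** $\alpha=0$, $\mathcal A$ is finite, and every level is taken on a set of positive measure in every subinterval of $J$.

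The path is **densely $\alpha$-rough** if every open subinterval of $[0,T]$ contains such a $J$.

Roughness passes to subintervals. Condition (b) is a variant of the true roughness of Friz and Shekhar (2013), who verify it for Brownian motion. We prove the version we need in Appendix A.5.

**Lemma 3.2.** Let $dA=\mu\,ds+\Sigma\,dB$ be an Itô process, with $\int_0^T|\mu|^2ds<\infty$ and with $\Sigma$ continuous, adapted and invertible. Then $A$ is almost surely $\frac12$-rough on $(0,T)$.

The coefficients may depend on all hidden variables. Adding finitely many jumps preserves dense roughness.

#### 3.2.1 A continuation criterion

Our main tool says that a sufficiently smooth relation satisfied by the factual trajectory holds on every counterfactual trajectory. It is proved in Appendix A.2.

**Proposition 3.3.** Let $F:\mathbb R^N\times\mathbb R^{d_a}\to\mathbb R^N$ be real-analytic, and Lipschitz in $x$ uniformly over bounded sets of treatments. Let $X(a)$ solve $\dot X=F(X,a)$ from a fixed $x_0$. Let $A$ be $\alpha$-rough on $J$, and let $R\in\mathcal C^{N+\alpha}(J\times\mathbb R^N)$ be real-analytic in $x$. If $R(s,X_s(A))=0$ for all $s\in J$, then

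$$R(s,X_s(a))=0\qquad\text{for all }s\in J\text{ and all treatment paths }a.$$

## 4 Latent ODEs for dynamic treatment regimes under persistent confounding

### 4.1 Causal identifiability without observability

Let $\mathfrak M(n,r)$ be the class of models (1) that satisfy the next three assumptions.

**Assumption 4.1.** We have $d_z\le n$. The field $f$ is real-analytic, and Lipschitz in $z$ uniformly over bounded sets of treatments.

**Assumption 4.2.** Given $Z_0$, $U$, $A_{[0,s)}$ and the observations before $s$, the law of $Y_s$ is $q(\cdot\mid Z_s,U_s)$. For each $\xi$, the function $h_\xi(z,u)=\int e^{i\xi\cdot y}q(dy\mid z,u)$ is $C^\infty$, and real-analytic in $z$.

**Assumption 4.3.** Almost surely, $U$ is $C^r$ on a dense open set of times.

The *response kernel* of a unit is

$$Q_\tau(\cdot\mid a)=q(\cdot\mid Z_\tau(a),U_\tau).$$

For $s\in\mathcal T$ and $k\geq1$, fix a set $\mathcal T_{s,k}$ of $2^k$ points of $\mathcal T\cap(s,s+1/k)$. An *exact fit* to a record is a quadruple $(\tilde f,\tilde q,\tilde z_0,\tilde u)$ with the dimension bound and regularity of Assumptions 4.1–4.3, such that

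$$\tilde h_\xi(\tilde z_s(A),\tilde u_s)=\lim_{k\to\infty}2^{-k}\sum_{s'\in\mathcal T_{s,k}}e^{i\xi\cdot Y_{s'}}\qquad(s\in\mathcal T,\ \xi\in\mathbb Q^{d_y}).\tag{2}$$

The set of exact fits depends on the record alone.

**Theorem 4.4.** Let $r\ge2n+\alpha$. Consider a model in $\mathfrak M(n,r)$ whose treatment is almost surely densely $\alpha$-rough. Almost surely an exact fit exists, and every exact fit satisfies

$$\tilde q(\cdot\mid\tilde z_\tau(a),\tilde u_\tau)=Q_\tau(\cdot\mid a)\qquad\text{for all }\tau<T\text{ and all paths }a.\tag{3}$$

Every model in $\mathfrak M(n,r)$ with the same law of $O$ has the same CPODs, given by the adjustment formula

$$P\big(Y_\tau(A\oplus_ta)\in\cdot\mid H_t\big)=E\big[\tilde q(\cdot\mid\tilde z_\tau(A\oplus_ta),\tilde u_\tau)\,\big|\,H_t\big].\tag{4}$$

Identification extends to dynamic regimes with finitely many decision times in $\mathcal T$, where each decision uses $H_t$ and the observations at the decision times so far.

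**Remark 4.5.** Assumption 4.2 permits temporally independent disturbances that affect $Y_s$ and the treatment from time $s$ on. Assumption 4.3 holds with $r=\infty$ for every piecewise constant confounder, such as a finite-state Markov chain. Hidden variables that affect only the treatment need no regularity.

The path $a$ may lie outside the support of $A$. If $U$ is absent, (4) reduces to the filter–transition–measurement formula of Wendland et al. (2026). Theorem 4.4 identifies the value of that formula even when its three factors are not separately identified.

*Proof.* **The true model is an exact fit.** The residuals $e^{i\xi\cdot Y_s}-h_\xi(Z_s,U_s)$ are bounded by $2$, and they are pairwise orthogonal by Assumption 4.2. Their average over $\mathcal T_{s,k}$ has second moment at most $4\cdot2^{-k}$, so it tends to zero almost surely. Since $s\mapsto h_\xi(Z_s,U_s)$ is right-continuous, $(f,q,Z_0,U)$ almost surely satisfies the countably many equations (2).

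**All exact fits agree.** Fix such a realization with densely $\alpha$-rough $A$, and take any exact fit. Stack the two systems as $x=(z,\tilde z)$ and $F=(f,\tilde f)$. The stacked dimension is $N\le2n$. Let $R$ be the real or imaginary part of

$$h_\xi(z,U_s)-\tilde h_\xi(\tilde z,\tilde u_s).$$

By (2), right-continuity in $s$ and continuity in $\xi$, we have $R(s,X_s(A))=0$ for all $s<T$ and all $\xi$.

Every interval contains an interval $J$ on which $U$ and $\tilde u$ are $C^r$ and $A$ is $\alpha$-rough. On $J\times\mathbb R^N$ the function $R$ lies in $\mathcal C^{N+\alpha}$ and is analytic in $x$. Proposition 3.3 gives $R(s,X_s(a))=0$ on $J$ for every $a$. The union of these intervals is dense, so right-continuity extends the identity to all $s<T$. The two sides of (3) therefore have the same characteristic function.

**Adjustment.** Assumption 4.2 under the intervention and the tower property show that the CPOD equals $E[Q_\tau(\cdot\mid A\oplus_ta)\mid H_t]$. Together with (3), this is (4).

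Now take two models with the same law of $O$. All spaces involved are standard Borel, so we can realize both models with a common $O$ and with hidden variables that are conditionally independent given $O$. Each model then almost surely supplies an exact fit. Their response kernels coincide, and hence so do their CPODs.

Finally, let $t=t_0<\dots<t_K=\tau$. Suppose a regime selects the treatment on $[t_k,t_{k+1})$ from $H_t$ and the observations $y_1,\dots,y_k$ at $t_1,\dots,t_k$. Write $a^y$ for the resulting path. Given $H_t$, the observations under the regime have the joint law

$$E\Big[\prod_{k=1}^KQ_{t_k}(dy_k\mid A\oplus_ta^y)\,\Big|\,H_t\Big],$$

which is again the same in both models. ∎

### 4.2 Confounded dynamics in observable normal form

Observability becomes useful when the confounder also changes the dynamics. Split the state into $m$ blocks of size $d_y$, so that $d_z=md_y$. We add a hidden input to every block of the triangular form used by Wendland et al. (2026):

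$$\dot Z^{(i)}_s=Z^{(i+1)}_s+\phi^{(i)}\big(Z_s^{(1)},\dots,Z_s^{(i)},A_s,U_s\big)\quad(1\le i\le m),\qquad Y_s=Z^{(1)}_s+\eta_s,\tag{5}$$

where $Z^{(m+1)}=0$. Let $\mathfrak N(m,r)$ be the class of such models with the following properties:

- Each $\phi^{(i)}$ is real-analytic, and Lipschitz in $z$ uniformly over bounded sets of $(a,u)$.
- The path $U$ belongs to $C^r([0,T])$.
- Given the conditioning variables of Assumption 4.2, $\eta_s$ has a fixed centered law with finite variance.

A model satisfies the *rank condition* if, almost surely, the brackets $\mathfrak B_{d_z}$ of the time-dependent field in (5) span $\mathbb R^{d_z}$ at $(s,Z_s)$ for a dense set of $s$. For linear time-invariant systems with $\mathcal A=\mathbb R^{d_a}$, this is Kalman's controllability condition.

**Theorem 4.6.** Let $r\ge d_z+m-1+\alpha$. Suppose a model in $\mathfrak N(m,r)$ satisfies the rank condition and has almost surely densely $\alpha$-rough treatment. Then, within $\mathfrak N(m,r)$, the record almost surely determines $Z^{(1)}_\tau(a)$ for all $\tau$ and $a$. Every model in $\mathfrak N(m,r)$ with the same law of $O$ has the same CPODs.

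The proof is in Appendix A.3. Competing models need not satisfy the rank condition. The hidden process may change the size and the sign of the treatment effect from one time to another.

### 4.3 Prediction from partial records

Formula (4) averages over complete records. For an additive confounder, a unit's own past already determines its treatment effects. A restricted statement also holds for piecewise constant treatments. Both results of this subsection are proved in Appendix A.4.

**Corollary 4.7.** Restrict $\mathfrak M(n,r)$ to models with $Y_s=h(Z_s)+U_s+\eta_s$, where $h$ is real-analytic and $\eta$ is as in Section 4.2.

1. Let $r\ge2n+\alpha$, and let $A$ be $\alpha$-rough on a single interval $J\subset(0,t)$. Then $H_t$ almost surely determines $h(Z_\tau(a))-h(Z_\tau(a'))$ for all $\tau$, $a$ and $a'$.
2. Restrict the class further to $U\in C^\infty([0,T])$, and let $A$ be piecewise constant with finitely many switches. Then the CPOD for keeping the current treatment from time $t>0$ on is identified.

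Dense sampling can be replaced by one follow-up measurement per unit, provided that this measurement does not influence treatment.

**Theorem 4.8.** Consider models (1) of any dimension that satisfy the regularity in Assumption 4.1 and have jointly real-analytic $h_\xi$. Let $U\in C^\infty([0,T])$, and let $Z_0$, $U$ and each derivative of $U$ be bounded by constants. Let $A$ be almost surely densely $\alpha$-rough with $\alpha<1$.

Suppose that $H_t$ contains only finitely many measurements and that the data are $(A,H_t,S,Y_S)$. The time $S$ is independent of $(Z_0,U,A,H_t)$ and has a positive density on $(t,T)$. Given $(Z_0,U,A,H_t,S)$, the law of $Y_S$ is $q(\cdot\mid Z_S,U_S)$. Then the law of the data determines the CPOD $E[Q_\tau(\cdot\mid A\oplus_ta)\mid H_t]$ for all $a$ and all $\tau\in(t,T)$.

## 5 Examples and sharpness

In this section $\mathcal A=\mathbb R$.

**Theorem 5.1.**

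1. Among models whose treatment is a Brownian motion, CPODs are identified in $\mathfrak M(n,r)$ if and only if $r\ge2n+\frac12$. For this treatment, the conclusion of Theorem 4.6 holds for all models satisfying the rank condition if and only if $r\ge d_z+m-\frac12$.
2. Fix a continuous path $A$ and $0<\alpha\le\infty$. Among the models in $\mathfrak M(n,2n+\alpha)$ with treatment $A$, CPODs are identified if and only if $A$ is $C^\alpha$ on no interval. Necessity does not require continuity.
3. Theorem 4.4 fails if $f$ is only required to be $C^\infty$, even for $n=1$, Brownian treatment and a confounder that is constant in time.

*Proof.* Sufficiency in parts 1 and 2 follows from Lemma 3.2 and Theorems 4.4 and 4.6.

**Two linear systems.** Let $n=mp$. For $\kappa\in\{0,1\}$, let $y^\kappa(a)=(y_1,\dots,y_p)$ solve

$$\frac{d^my_1}{ds^m}=a+\kappa y_p,\qquad\frac{d^my_j}{ds^m}=y_{j-1}\quad(2\le j\le p),$$

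with zero initial data. Taking the derivatives of order $0,\dots,m-1$ as blocks puts both systems in the form (5). Each is a chain of $n$ integrators, with or without feedback, and so satisfies the rank condition.

Put $D(a)=y^1(a)-y^0(a)$. We have $\frac{d^n}{ds^n}y^1_p=a+y_p^1$, $\frac{d^m}{ds^m}D_1=y^1_p$, and $\frac{d^m}{ds^m}D_j=D_{j-1}$ for $j\geq2$. Hence, on any interval,

$$a\in C^\beta\quad\Longrightarrow\quad D(a)\in C^{n+m+\beta}.\tag{6}$$

Picard iteration gives

$$D_p(a)_\tau=\int_0^\tau k(\tau-s)a_s\,ds,\qquad k(s)=\sum_{j\ge2}\frac{s^{jn-1}}{(jn-1)!}>0\quad(s>0).\tag{7}$$

**Part 1.** Let $A=B$ be a Brownian motion. In the first model, the outcome under $a$ is $y^0(a)$. In the second it is $y^1(a)-D(B)$, where $D(B)$ is a hidden confounder. The two records coincide. By (7), the average effects of $a\equiv1$ versus $a\equiv0$ on the last coordinate differ by $\int_0^\tau k>0$.

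For $p=1$ and $m=n$, (6) places both models in $\mathfrak M(n,r)$ for every $r<2n+\frac12$. For $p=d_y$, take $y^1-D(B)$ as the first block of the second model. This gives the form (5) with $U=(D(B),\dot D(B))$, which is $C^r$ for every $r<d_z+m-\frac12$.

**Part 2.** Suppose $A$ is $C^\alpha$ on an open interval. Let $\chi\ne0$ be smooth with compact support in that interval. For $p=1$, compare the outcomes

$$\chi\,y^0(a)\qquad\text{and}\qquad\chi\,y^1(a)-\chi D(A).$$

The confounders are $\chi$ and $(\chi,\chi D(A))$, both of class $C^{2n+\alpha}$ by (6). The outcomes agree for $a=A$. For $a=A+1$ they differ by $\chi(\tau)\int_0^\tau k$.

**Part 3.** Let $\psi(z)=e^{-1/z}$ for $z>0$ and $\psi(z)=0$ otherwise. Let $A=B$ and $M=\max_{s\le T}\int_0^sB$. The first model is $\dot Z=A$, $Z_0=0$, $Y=Z$. The second is

$$\dot Z=A+\psi(Z),\qquad Z_0=-M,\qquad Y=Z+U,\qquad U\equiv M.$$

Its factual state never exceeds zero, so the records coincide. Under $a\equiv1$ the first model gives $Y_\tau=\tau$. The second gives $Y_\tau>\tau$ on the event $\{M<\tau\}$, which has positive probability. ∎

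The counterexamples in part 1 are linear and observable, and their future dose increments are independent of the observed history. Thus observability and overlap given the history do not suffice under persistent confounding.

**Remark 5.2.** Neither structural condition in Theorem 4.6 can be omitted. Let $T>1$, and let all hidden inputs below be smooth.

- *Rank condition.* Take $\dot Z=U^1A+U^2(Z-U^3)$ and $Y=Z$. Let $U^1$ be positive before time $1$ and zero afterwards, and let $U^3\equiv Z_1$. All choices of $U^2$ supported in $(1,T)$ give the same record, but they multiply counterfactual deviations by $\exp\int U^2$.
- *Normal form.* Take $\dot Z=U^1Z+A$ and $Y=U^2Z$, with $U^2$ zero on $[0,1]$ and positive afterwards. Let $U^1$ be supported in $(0,1)$, and choose $Z_0$ so that $Z_1=0$. The rank condition holds and the record does not depend on $U^1$, but the effect of early doses does.

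## 6 Related Work

The closest work is Wendland et al. (2026), from whom we take the model, the estimand and the use of the normal form. De Brouwer et al. (2022) also base causal forecasts on a recoverable latent state. General identification theory in continuous time rests on exchangeability and positivity (Ying, 2022; Ryalen et al., 2026; Ohlendorff et al., 2026). Pennig et al. (2026) allow persistent additive confounding in stationary SDEs by means of an instrument process. Our results use neither exchangeability nor an instrument.

The idea of separating a rough exposure from a smooth confounder comes from spatial statistics (Paciorek, 2010). Datta and Stein (2025) and Huang (2026) give smoothness thresholds for the slope of a static linear regression between Gaussian fields. Their conditions on the cross-dependence allow a somewhat smoother exposure. Schur and Peters (2024) exploit spectral sparsity of the confounder. We treat an unknown nonlinear system with memory, leave the cross-dependence free, and find a threshold that grows with the latent dimension.

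In control theory, generic inputs are known to distinguish analytic systems that have no hidden input (Sussmann, 1979; Sontag and Wang, 2008). Boullé et al. (2026) use nowhere differentiable inputs to recover the coefficients of equations of known form. The number $2n$ has a linear precursor: $2n$ Markov parameters determine a linear system of order $n$ (Ho and Kalman, 1966).

Our proofs borrow three ideas. Repeated differentiation along a rough signal is the method of Norris (1986), Hairer and Pillai (2013), and Friz and Shekhar (2013). Continuation along flows of total duration zero goes back to Nagano (1966) and Sussmann and Jurdjevic (1972). Part 2 of Corollary 4.7 is a dynamic relative of the regression kink design (Card et al., 2015). The finite threshold comes from Steps 1 and 2 of Appendix A.2, which obtain infinitely many identities from finitely many time derivatives.

## 7 Conclusion and Limitations

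For analytic latent ODEs of dimension at most $n$, a gap of $2n$ derivatives between treatment and confounder identifies all counterfactual responses, and no smaller gap does so in general. Observability and positivity are not needed. With the observable normal form and a rank condition, the confounder may also enter the dynamics.

Our hypotheses and those of Wendland et al. (2026) are not nested. They allow general Markov dynamics and regular treatment paths, whereas we require analytic ODEs and rough treatments. Theorem 5.1 shows that neither roughness nor analyticity can simply be dropped once persistent confounding is admitted. Networks with tanh or sigmoid activations are covered, while ReLU-type networks and latent SDEs are not. For treatments with finitely many switches we obtain only part 2 of Corollary 4.7. Finally, we prove identification and give no estimation rate. The argument uses derivatives and analytic continuation, so stable estimation will need further assumptions.

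## A Technical Appendix

### A.1 Differentiation along a rough treatment path

In this subsection $A$ is $\alpha$-rough on $J$, and $X$ solves $\dot X_s=F(s,X_s,A_s)$ with $F\in\mathcal C^\alpha$. In particular $X$ is locally Lipschitz. A function $G(s,x)$ is called *null* if $G(s,X_s)=0$ for all $s\in J$.

**Lemma A.1.** Let $G(s,x,b)\in\mathcal C^\alpha$ be real-analytic in $b\in\mathbb R^{d_a}$. If $G(s,X_s,A_s)=0$ for almost every $s\in J$, then $G(\cdot,\cdot,b)$ is null for every $b\in\mathcal A$.

*Proof.* In case (c) of Definition 3.1, the continuous function $s\mapsto G(s,X_s,b)$ vanishes on a dense set, and so everywhere.

In cases (a) and (b), continuity gives $G(s,X_s,A_s)=0$ on all of $J$. It suffices to prove that $v_s=\nabla_bG(s,X_s,A_s)$ vanishes on $J$. Indeed, each first derivative of $G$ in $b$ then satisfies the hypotheses of the lemma. By induction, the Taylor series of $G(s,X_s,\cdot)$ at $A_s$ is zero, and analyticity finishes the proof.

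Let $\alpha<1$. Taylor's formula in $b$ gives, with a locally uniform constant,

$$|v_s\cdot(A_{s'}-A_s)|\le C\big(|s'-s|^\alpha+|A_{s'}-A_s|^2\big).$$

In case (b) this forces $v_s=0$ on a dense set, hence everywhere. In case (a), suppose $v_{s_0}\ne0$. Near $s_0$, the quantity $|v_s|$ is bounded below and the oscillation of $A$ is small. The quadratic term can then be absorbed on the left. So $A$ is $\alpha$-Hölder near $s_0$, a contradiction.

Let $\alpha\ge1$, so that we are in case (a). If $v_{s_0}\ne0$, the implicit function theorem gives $A_s=\psi(s,X_s)$ near $s_0$, with $\psi\in C^\alpha$. Then $X$ solves an ODE with $C^\alpha$ right-hand side. Hence $X$ and $A$ are $C^\alpha$ near $s_0$, again a contradiction. ∎

**Lemma A.2.** Let $k\geq1$, and let $F\in\mathcal C^{k+\alpha}$ be real-analytic in $b$. If $G\in\mathcal C^{k+\alpha}$ is null, then $V_{b_1}\cdots V_{b_j}G$ is null for all $j\le k$ and $b_1,\dots,b_j\in\mathcal A$. In particular, $WG$ is null for every $W\in\mathfrak B_k$.

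*Proof.* Differentiating $G(s,X_s)=0$ gives $(V_{A_s}G)(s,X_s)=0$ almost everywhere. The function $(s,x,b)\mapsto V_bG(s,x)$ lies in $\mathcal C^{k-1+\alpha}$ and is analytic in $b$. By Lemma A.1 every $V_bG$ is null. This step can be performed $k$ times. Each $W\in\mathfrak B_k$ is a linear combination of products of at most $k$ operators $V_b$. ∎

### A.2 Proof of Proposition 3.3

Write $X=X(A)$, $F_b=F(\cdot,b)$ and $\mathfrak B_\infty=\bigcup_j\mathfrak B_j$. All brackets are now time-independent analytic vector fields, and $[V_b,W]=[F_b,W]$. Put

$$L_j(s)=\operatorname{span}\{W(X_s):W\in\mathfrak B_j\},\qquad L_0(s)=\{0\}.$$

**Step 1: $L_N(s)=L_\infty(s)$ for a dense set of $s\in J$.**

The dimensions of $L_1,\dots,L_{N+1}$ are bounded, integer-valued and lower semicontinuous. Every subinterval of $J$ therefore contains an open interval $I$ on which they are all constant. They increase with $j$ and are at most $N$, so $L_j=L_{j+1}$ on $I$ for some $0\le j\le N$.

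After shrinking $I$, choose $W_1,\dots,W_d\in\mathfrak B_j$ whose values at $X_s$ form a basis of $L_j(s)$ for all $s\in I$. Let $\Delta(x)$ be their Gram determinant, with $\Delta=1$ if $d=0$. Then $\Delta(X_s)\ne0$ on $I$.

We show by induction on bracket length that $W(X_s)\in L_j(s)$ on $I$ for every $W\in\mathfrak B_\infty$. This holds for $W\in\mathfrak B_1$, since $L_1\subset L_{j+1}=L_j$.

Suppose it holds for $W$. Cramer's rule for the Gram matrix gives analytic functions $c_i$ on $\mathbb R^N$ such that

$$E=\Delta W-\sum_ic_iW_i$$

vanishes at $X_s$ for $s\in I$. Apply Lemma A.2 on $I$ to the components of $E$. It shows that $(DE)F_b$ also vanishes along the path. Hence so does $[F_b,E]=(DE)F_b-(DF_b)E$. On the other hand,

$$[F_b,E]=\Delta[F_b,W]+(F_b\Delta)W-\sum_i(F_bc_i)W_i-\sum_ic_i[F_b,W_i].$$

At $X_s$, every term on the right except the first lies in $L_{j+1}(s)=L_j(s)$. Thus $[F_b,W](X_s)\in L_j(s)$, which completes the induction.

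**Step 2: $W_1\cdots W_lR$ is null for all $l\ge0$ and all $W_1,\dots,W_l\in\mathfrak B_\infty$.**

Let $G\in\mathcal C^{N+\alpha}$ be null. By Lemma A.2, $\nabla_xG(s,X_s)$ annihilates $L_N(s)$. By Step 1 and continuity, $WG$ is null for every $W\in\mathfrak B_\infty$.

The field $W$ is analytic and differentiates only in $x$. So $WG$ again belongs to $\mathcal C^{N+\alpha}$, and no regularity has been lost. We may therefore repeat the argument indefinitely, starting from $G=R$.

**Step 3: flows of total duration zero.**

Fix $s\in J$ and put $\rho=R(s,\cdot)$. Take $b_1,\dots,b_k\in\mathcal A$ and real numbers $\sigma_1,\dots,\sigma_k$ with sum zero. Write $F_i=F_{b_i}$. These fields are complete, and we denote their flows by $\exp(\theta F_i)$. The function

$$g(\theta)=\rho\big(\exp(\theta\sigma_kF_k)\circ\dots\circ\exp(\theta\sigma_1F_1)(X_s)\big)$$

is real-analytic on $\mathbb R$. Its Taylor series at zero is $(P(\theta)\rho)(X_s)$, where $P(\theta)=e^{\theta\sigma_1F_1}\cdots e^{\theta\sigma_kF_k}$ is a formal series of differential operators. We have $P(0)=\mathrm{id}$ and $P'=\Omega P$, with

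$$\Omega(\theta)=\sum_i\sigma_i\,e^{\theta\sigma_1\operatorname{ad}F_1}\cdots e^{\theta\sigma_{i-1}\operatorname{ad}F_{i-1}}F_i.$$

The constant coefficient of $\Omega$ is $\sum_i\sigma_i(F_i-F_1)$, which lies in the span of $\mathfrak B_1$. The higher coefficients lie in the span of $\mathfrak B_\infty$, because $[F_b,F_{b'}]=[F_b,F_{b'}-F_b]$.

By induction, every coefficient of $P$ is a linear combination of products $W_1\cdots W_l$ of members of $\mathfrak B_\infty$. Step 2 shows that the Taylor series of $g$ vanishes. Hence $g(1)=0$.

**Step 4: arbitrary treatment paths.**

Choose uniformly bounded $\mathcal A$-valued step functions with $A^k\to A$ and $a^k\to a$ almost everywhere. Let $\Phi^c$ be the flow from time $0$ to time $s$ under a path $c$. The map $\Phi^{a^k}\circ(\Phi^{A^k})^{-1}$ is a composition of flows of total duration zero. Step 3 gives

$$\rho\big(\Phi^{a^k}\circ(\Phi^{A^k})^{-1}(X_s)\big)=0.$$

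By Gronwall's inequality, $\Phi^{A^k}(x_0)\to X_s$ and $\Phi^{a^k}(x_0)\to X_s(a)$, and these flows and their inverses have a common Lipschitz constant. The argument of $\rho$ therefore tends to $X_s(a)$. Thus $R(s,X_s(a))=0$. ∎

### A.3 Proof of Theorem 4.6

Local averages of $Y$ recover the path $Z^{(1)}$, by the orthogonality argument in the proof of Theorem 4.4. Fix a realization for which this holds, along with dense roughness and the rank condition. Let $(\tilde\phi,\tilde Z_0,\tilde U)$ be any system (5), with the regularity of $\mathfrak N(m,r)$, such that $\tilde Z^{(1)}=Z^{(1)}$ under $A$.

We construct a map $\Psi$ that carries trajectories of the true system to trajectories of the competing one. The operators $V_b$ refer to the true system. Fix $b_0\in\mathcal A$, put $\Psi^{(1)}(s,z)=z^{(1)}$, and define recursively

$$G^{(i)}(s,z,b)=V_b\Psi^{(i)}-\tilde\phi^{(i)}\big(\Psi^{(1)},\dots,\Psi^{(i)},b,\tilde U_s\big)\qquad(1\le i\le m),$$

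with $\Psi^{(i+1)}=G^{(i)}(\cdot,\cdot,b_0)$ for $i<m$, and $\Psi^{(m+1)}=0$.

By induction, $G^{(i)}$ is an analytic function of $z$, $b$ and the derivatives of $U$ and $\tilde U$ at $s$ of order less than $i$. Hence

$$G^{(i)}\in\mathcal C^{r-i+1}\subset\mathcal C^{d_z+\alpha}.$$

Suppose that $\tilde Z_s^{(j)}=\Psi^{(j)}(s,Z_s)$ on $[0,T]$ for all $j\le i$. This is true for $i=1$. Differentiating the $i$-th identity gives

$$\tilde Z^{(i+1)}_s=G^{(i)}(s,Z_s,A_s)\quad\text{for almost every }s.$$

Apply Lemma A.1 to the stacked path $(Z,\tilde Z)$ on each interval where $A$ is rough. By continuity,

$$\tilde Z^{(i+1)}_s=G^{(i)}(s,Z_s,b)\qquad\text{for all }s\in[0,T],\ b\in\mathcal A.$$

Taking $b=b_0$ continues the induction. It follows that, for all $i\le m$ and $b\in\mathcal A$, the function

$$R=G^{(i)}(\cdot,\cdot,b)-\Psi^{(i+1)}\in\mathcal C^{d_z+\alpha}$$

vanishes along $(s,Z_s)$.

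By Lemma A.2 and continuity, $WR$ vanishes along the path for every $W\in\mathfrak B_{d_z}$. The rank condition gives $\nabla_zR(s,Z_s)=0$ for a dense set of $s$, hence for all $s$. Each $\partial_{z_j}R$ again lies in $\mathcal C^{d_z+\alpha}$, so the argument repeats. All $z$-derivatives of $R$ thus vanish at $(s,Z_s)$. Since $R$ is analytic in $z$, it is identically zero.

We have proved the identities

$$V_b\Psi^{(i)}=\Psi^{(i+1)}+\tilde\phi^{(i)}\big(\Psi^{(1)},\dots,\Psi^{(i)},b,\tilde U_s\big)\qquad(i\le m,\ b\in\mathcal A).$$

So, for every path $a$, the curve $\Psi(s,Z_s(a))$ solves the competing system from $\Psi(0,Z_0)=\tilde Z_0$. Uniqueness of solutions gives $\tilde Z^{(1)}(a)=Z^{(1)}(a)$.

The law of $\eta_s=Y_s-Z_s^{(1)}$ is determined by the law of $O$. The coupling in the proof of Theorem 4.4 now gives equality of the CPODs. ∎

### A.4 Proofs for partial records

*Proof of Corollary 4.7.* Local averages recover the signal $h(Z_s)+U_s$, and for $s<t$ they need only $H_t$. Take a second system that reproduces the signal. Stack the two systems and put $\rho(x)=h(z)-\tilde h(\tilde z)$.

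For part 1, shrink $J$ so that both confounders are $C^r$ on it. Apply Proposition 3.3 to the components of $\rho(x)+U_s-\tilde U_s$. It shows that $\rho(X_s(a))$ does not depend on $a$ for $s\in J$. Hence, for any $b_0,\dots,b_k\in\mathcal A$,

$$\rho\big(\exp(\sigma_kF_{b_k})\circ\dots\circ\exp(\sigma_1F_{b_1})(x_0)\big)=\rho\big(\exp((\sigma_1+\dots+\sigma_k)F_{b_0})(x_0)\big)$$

on the nonempty open set of positive durations with sum in $J$. Both sides are analytic on $\mathbb R^k$, so they agree everywhere. Approximation by step functions shows that $\rho(X_\tau(a))$ is independent of $a$ for every $\tau$. The two systems therefore have the same treatment effects.

For part 2, the function $s\mapsto\rho(X_s(A))=\tilde U_s-U_s$ is $C^\infty$. Let the last switch of $A$ occur at $s_*\in(0,T)$, from $b$ to $b'$. The analytic functions

$$\theta\mapsto\rho\big(\exp(\theta F_b)(X_{s_*})\big)\qquad\text{and}\qquad\theta\mapsto\rho\big(\exp(\theta F_{b'})(X_{s_*})\big)$$

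have the same derivatives at zero, so they coincide. Deleting this switch therefore leaves $s\mapsto\rho(X_s)$ unchanged.

Repeat until no switch remains at or after $t$, and call the resulting path $a$. Then $h(Z_\tau(a))+U_\tau=\tilde h(\tilde Z_\tau(a))+\tilde U_\tau$. The law of $\eta$ is determined as in Appendix A.3, and the same coupling gives equality of the CPODs. ∎

*Proof of Theorem 4.8.* Take two models with the same law of the data. Let $\lambda$ be the product of their conditional laws of $(Z_0,U)$ given $(A,H_t)$. Define the stacked state $X$ and the function $R$ as in the proof of Theorem 4.4, for rational $\xi$.

The two models have the same conditional characteristic function of $Y_S$ given $(A,H_t,S)$. Thus, for almost every value of $(A,H_t)$,

$$\int R(s,X_s(A))\,d\lambda=0$$

for almost every $s\in(t,T)$. By continuity this holds for all such $s$. Fix this value of $(A,H_t)$ and an interval $J\subset(t,T)$ on which $A$ is $\alpha$-rough.

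Every $G=V_{b_1}\cdots V_{b_j}R$ is an analytic function of $x$ and finitely many derivatives of the two confounders. Along the trajectories these arguments stay in a compact set, so we may differentiate under the integral. The function

$$(s,b)\mapsto\int(V_bG)(s,X_s)\,d\lambda$$

is analytic in $b$, and all its $b$-derivatives are locally Lipschitz. It therefore belongs to $\mathcal C^\alpha$.

If $\int G(s,X_s)\,d\lambda=0$ on $J$, this function vanishes at $b=A_s$ for almost every $s$. Lemma A.1, with no state variable, shows that it vanishes for all $b\in\mathcal A$. By induction, every product of operators $V_b$ applied to $R$ has $\lambda$-mean zero along the path. The same then holds for every $W_1\cdots W_lR$.

Step 3 of Appendix A.2 now applies to $\int g(\theta)\,d\lambda$. This function is analytic, since the integrand is jointly analytic and the integration variables $(X_s,U_s,\tilde U_s)$ have compact range. Step 4 applies by bounded convergence. Hence $\int R(s,X_s(a))\,d\lambda=0$ for all $a$ and all $s\in J$, and by density and continuity for all $s\in(t,T)$.

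So $E[Q_\tau(\cdot\mid A\oplus_ta)\mid A,H_t]$ is the same in both models. Averaging over $A$ given $H_t$ finishes the proof. ∎

### A.5 Proof of Lemma 3.2

Fix a rational $s\in(0,T)$. The Cauchy–Schwarz inequality for the drift and the continuity of $\Sigma$ give

$$\delta^{-1/2}\big(A_{s+\delta}-A_s-\Sigma_s(B_{s+\delta}-B_s)\big)\to0\quad\text{in probability}.$$

The convergence is almost sure along some deterministic sequence $\delta_j\downarrow0$.

For any ball with rational center and radius, the probability that it contains $\delta_j^{-1/2}(B_{s+\delta_j}-B_s)$ is positive and does not depend on $j$. By Fatou's lemma and Blumenthal's zero–one law, this event occurs infinitely often almost surely.

Since $\Sigma_s$ is invertible, almost surely every point of $\mathbb R^{d_a}$ is a cluster point of $\delta_j^{-1/2}(A_{s+\delta_j}-A_s)$. Given $v\ne0$ and $K>0$, choose a subsequence that converges to $Kv$. Along it, the ratio in Definition 3.1(b) with $\alpha=\frac12$ tends to $K|v|^2$. As $K$ is arbitrary, the upper limit is infinite. Intersecting over all rational $s$ completes the proof. ∎
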